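# Extending the position value from trees: link monotonic centralities for convex games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlike the Myerson value, the position value allows the two end nodes of a new link to gain different amounts. We show that it also allows them to lose. For every zero-normalised symmetric convex functionality, except the multiples of the attachment game, there is a network in which a node loses Position centrality by acquiring a link. We then construct the *branch value*, which equals the position value on every forest. Under it, a new link never harms its end nodes, in any network and for any zero-normalised convex game.

Our main result classifies the anonymous rules, defined on all finite networks, that pay each node for the losses it causes while the network is dismantled by a Markov process. Such a rule is block local and link monotonic for convex games if and only if it belongs to an explicit family indexed by the probability measures on $[0,1]$. The Myerson value is the only fair member, and the branch value is the only member that agrees with the position value on forests. For symmetric convex games, Branch centrality also preserves neighbourhood inclusion and, among connected networks of a given size, is largest at the hub of a star and smallest at the end of a chain.

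## 1 Introduction

A centrality measure describes how well placed each member of a social network is. One of the oldest requirements on such a measure, due to Sabidussi (1966), is that a node should not become less central when it acquires a link. Boldi and Vigna (2014) include a version of it among their axioms. Several classical measures violate it on undirected networks (Boldi *et al.*, 2023), and weaker versions are still being studied (Boldi *et al.*, 2026).

In the game-theoretic approach, a coalitional game describes the purpose of the network, and an allocation rule converts it into centralities. Gómez *et al.* (2003) use the Myerson value. For superadditive games this rule is *link monotonic*: a new link harms neither of its end nodes (Myerson, 1977). It is also *fair*: both end nodes gain the same amount, however different their roles.

López *et al.* (2023) argue that fairness is too rigid for a centrality measure. They use instead the position value (Meessen, 1988; Borm *et al.*, 1992). They prove that the end nodes of a new link do not lose in two cases: when the game is convex and the link is a bridge, and when the game is the attachment game of Skibski *et al.* (2019). They ask for a description of the situations in which an end node does lose.

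In this paper we answer that question for convex functionalities, and then address the problem behind it: how fairness can be given up without giving up link monotonicity. All games are zero-normalised.

- Among convex functionalities, Position centrality is link monotonic on all networks only for the multiples of the attachment game (Theorem 1).
- The position value on forests nevertheless extends to all networks so as to be link monotonic for every convex game, symmetric or not (Theorem 2). In this extension, the *branch value*, a node withdraws together all the links that lead to the same part of the network.
- The Myerson value and the position value both belong to a class of anonymous rules that we call *sequential*. Those that are link monotonic for convex games and satisfy a weak superfluous link property correspond exactly to the probability measures on $[0,1]$ (Theorem 3). The masses at $1$ and $0$ give the Myerson value and the branch value. Within this class, our extension is therefore unique.

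Link monotonic rules have been studied in network formation by Dutta *et al.* (1998) and Slikker (2005b). Weighted Myerson values are link monotonic and unfair, but they rely on weights given in advance and so are not anonymous. Napel *et al.* (2012) examine monotonicity of the position value in voting games. On forests, our rules are Harsanyi power solutions (van den Brink *et al.*, 2011); our contribution is their extension to graphs with cycles and its characterisation. Treating the ends of links as agents goes back to Casajus (2007), and our recursion is modelled on that of Maschler and Owen (1989) for the Shapley value. The weights in our family, and their derivation from a moment problem, parallel the $\Lambda$-coalescents of Pitman (1999).

Section 2 fixes notation, and Section 3 introduces sequential rules and branch values. Section 4 studies the addition of an edge and derives the properties of Branch centrality. Section 5 contains the characterisation, and Section 6 concludes. Two probabilistic proofs are deferred to the Appendix.

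## 2 Preliminaries

### 2.1 Coalitional games

Player sets are arbitrary finite subsets of $\mathbb N$. A *game* on $N$ is a map $v:2^N\to\mathbb R$ with $v(S)=0$ whenever $|S|\le1$. The *unanimity game* $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. Those with $|T|\ge2$ form a basis.

A game is *convex* if $v(S\cup\{i\})-v(S)$ is nondecreasing in $S\subseteq N\setminus\{i\}$ for every $i$. In that case the *surplus*
$$v(S_0\cup\dots\cup S_q)-v(S_0)-\dots-v(S_q)\tag{1}$$
of pairwise disjoint sets is nonnegative, and does not decrease when a new player joins one of the sets.

A *functionality* is a function $f:\{0,1,2,\dots\}\to\mathbb R$ with $f(0)=f(1)=0$. It defines the symmetric game $v(S)=f(|S|)$ on every player set. With $\gamma_k=f(k+1)-2f(k)+f(k-1)$ we have
$$f(s)=\sum_{k\ge1}\gamma_k\,(s-k)_+ ,\tag{2}$$
and $f$ is *convex* if all $\gamma_k\ge0$. Examples are the messages game $s(s-1)$, the conferences game $2^s-s-1$ and the attachment game $2(s-1)_+$.

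### 2.2 Graphs

Graphs $\Gamma=(N,E)$ are simple and undirected, and $n=|N|$. We write $E_i$ for the set of edges at $i$, $\Gamma_S$ for the subgraph induced by $S$, and $\Gamma-A$ for $(N,E\setminus A)$.

A *block* is a maximal connected subgraph that has at least one edge and no cutvertex of its own. If $C$ is the component of node $k$, the *branches at $k$* are the components of $\Gamma_{C\setminus\{k\}}$. They correspond to the blocks containing $k$: the edges from $k$ to one branch are exactly the edges at $k$ of one block.

A set of nodes is *closed* if it contains every chordless path between two of its members. A connected union of blocks contains every path between two of its members, so it is closed.

### 2.3 Myerson and Position centralities

A *rule* $\psi$ assigns a vector $\psi(v,\Gamma)\in\mathbb R^N$ to every game and graph on every player set $N$. On an induced subgraph, we use the restriction of the game. A rule and a functionality together define a centrality measure.

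For $L\subseteq E$, let $w^v(L)$ be the sum of $v(C)$ over the components $C$ of $(N,L)$. For $S\subseteq N$, let $v_E(S)$ be the same sum over the components of $\Gamma_S$. If $\phi$ is the Shapley value, the *Myerson value* and the *position value* are
$$\mu_i(v,\Gamma)=\phi_i(N,v_E),\qquad \pi_i(v,\Gamma)=\frac12\sum_{e\in E_i}\phi_e(E,w^v).$$
We consider two axioms.

**Link monotonicity.** If $v$ is convex, adding an edge at $i$ does not decrease $\psi_i(v,\Gamma)$.

**Block locality.** If $K$ is the node set of a connected union of blocks of $\Gamma$, and $v(S)=v(S\cap K)$ for all $S$, then $\psi_i(v,\Gamma)=\psi_i(v,\Gamma_K)$ for all $i\in K$.

In the second axiom, the edges outside $\Gamma_K$ are null players of $w^v$. It is thus a weak form of the superfluous link property of Borm *et al.* (1992), and both $\mu$ and $\pi$ satisfy it.

## 3 Branch centrality

### 3.1 Sequential rules

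A *move* is a pair $(k,A)$ with $\emptyset\ne A\subseteq E_k$. Node $k$ withdraws the edges in $A$ and is credited with the resulting loss $w^v(E)-w^v(E\setminus A)$. Let $g_i(k,A)$ be this amount if $i=k$, and $0$ otherwise.

Suppose that every connected graph $\Gamma$ with at least one edge carries a probability distribution $p_\Gamma$ on its moves, and that these distributions are invariant under isomorphisms (*anonymity*). They may depend on the whole graph, but not on the game. Draw a move, and repeat in each resulting component until no edge is left. The rule that gives each node its expected total credit is called *sequential*. Thus isolated nodes get $0$, payoffs are computed componentwise, and on a connected graph
$$\psi_i(v,\Gamma)=\sum_{(k,A)}p_\Gamma(k,A)\bigl[g_i(k,A)+\psi_i(v,\Gamma-A)\bigr].\tag{3}$$

By the random order formula for the Shapley value, the uniform distribution on the moves $(k,E_k)$ gives $\mu$. The uniform distribution on the moves $(k,\{e\})$ gives $\pi$.

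Sequential rules are linear in $v$ and *component efficient*: the payoffs in a component $C$ add up to $v(C)$. Given component efficiency, (3) is equivalent to
$$\sum_{k\ne i}\sum_A p_\Gamma(k,A)\bigl[\psi_i(v,\Gamma)-\psi_i(v,\Gamma-A)\bigr]=\sum_{k\ne i}\sum_A p_\Gamma(i,A)\bigl[\psi_k(v,\Gamma)-\psi_k(v,\Gamma-A)\bigr].$$
On average, the threats of the other nodes cost $i$ as much as the threats of $i$ cost them. This is a common weakening of balanced contributions (Myerson, 1980) and balanced link contributions (Slikker, 2005a).

### 3.2 The branch values

A node *cuts* a branch when it withdraws all its edges to that branch. Given a probability measure $\Lambda$ on $[0,1]$, put
$$\lambda_{d,s}=\int_{[0,1]} x^{s-1}(1-x)^{d-s}\,\Lambda(dx),\qquad 1\le s\le d,$$
with $0^0=1$. If a node has $d$ branches, give weight $\lambda_{d,s}$ to each move in which it cuts a set of exactly $s$ branches. Give weight $0$ to all other moves. The *$\Lambda$-branch value* $\beta^\Lambda$ is the sequential rule with $p_\Gamma$ proportional to these weights. All components that arise are then induced subgraphs of the original graph.

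The binomial theorem gives
$$\sum_{t=0}^{q}\binom qt\lambda_{d+q,\,s+t}=\lambda_{d,s}.\tag{4}$$
Hence, however many branches a node has, the total weight of its moves that cut at least one of $d$ given branches is
$$\omega_d=\sum_{s=0}^{d-1}\int_{[0,1]}(1-x)^s\,\Lambda(dx).\tag{5}$$

The *branch value* is $\beta=\beta^{\delta_0}$, where $\delta_x$ is the unit mass at $x$. At each step it chooses uniformly a pair formed by a node and one of its branches, and the node cuts that branch. For a symmetric game we call it *Branch centrality*.

**Proposition 1.** *We have $\beta^{\delta_1}=\mu$ on all graphs and $\beta=\pi$ on all forests. On complete graphs, every $\beta^\Lambda$ is the Shapley value.*

*Proof.* Under $\delta_1$, each node has one move of positive weight, and that move withdraws all its edges. In a forest, each branch at $k$ is joined to $k$ by exactly one edge. In a complete graph, each node has one branch, and cutting it leaves a complete graph on the other nodes. ∎

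**Example 1.** Take the chain $1,2,3,4$, attach node $5$ to node $2$, and consider the symmetric convex game $u_N$. Now add the edge $\{3,5\}$. In the link game, each edge of the new triangle has Shapley value $2\cdot3!/5!=1/10$, so each pendant edge has value $7/20$. The branch value is proportional to the number of branches.

| Rule | Before | After |
|---|---|---|
| Myerson | $(1,1,1,1,1)/5$ | $(1,1,1,1,1)/5$ |
| Position | $(1,3,2,1,1)/8$ | $(7,11,11,7,4)/40$ |
| Branch | $(1,3,2,1,1)/8$ | $(1,2,2,1,1)/7$ |

Node $5$ loses Position centrality, and falls below node $1$, whose only neighbour it shares. Its value $1/10$ is also less than the value $1/8$ of the end of a five-node chain. Thus Proposition 8 in the March 2023 version of López *et al.* (2023), which says that the end of a chain is minimal, does not hold as stated. Under Branch centrality, nodes $3$ and $5$ both gain, by $1/28$ and $1/56$ respectively.

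## 4 Adding an edge

The loss in Example 1 is not peculiar to that game. A node with one acquaintance in a large clique is, for almost every convex functionality, harmed by a second one.

**Theorem 1.** *Let $f$ be a convex functionality that is not a multiple of the attachment game. Attach a node $i$ by one edge to a complete graph on $m$ nodes. For all sufficiently large $m$, adding a second edge from $i$ to that graph strictly decreases the Position centrality of $i$.*

The proof is in the Appendix. For the nonnegative multiples of the attachment game, an end node never loses (López *et al.*, 2023, Proposition 11), so the exception is exact. The branch values need no such restriction on the game.

**Theorem 2.** *Let $v$ be convex and let $\Lambda$ be any probability measure on $[0,1]$.*

1. *Adding an edge at $i$ does not decrease $\beta_i^\Lambda(v,\Gamma)$.*
2. *If $C$ is connected and closed in $\Gamma$, then $\beta_i^\Lambda(v,\Gamma_C)\le\beta_i^\Lambda(v,\Gamma)$ for all $i\in C$.*

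Both parts follow from one comparison.

**Lemma 1.** *Let $v$ be convex, and let $\Gamma'$ be obtained from $\Gamma$ by adding a possibly empty set of edges at $i$. Call $(C,C')$ admissible if $i\in C\subseteq C'$, the graphs $\Gamma_C$ and $\Gamma'_{C'}$ are connected, and $C$ is closed in $\Gamma_{C'}$. For every admissible pair,*
$$\beta^\Lambda_i(v,\Gamma_C)\le\beta^\Lambda_i(v,\Gamma'_{C'}).$$

*Proof.* Denote the two sides by $V(C)$ and $V'(C')$. We use induction on $|C|+|C'|$, the case $C'=\{i\}$ being trivial. Two operations preserve admissibility.

(O1) Delete a set $X\not\ni i$ from both graphs, and keep the components $D$ and $D'$ of $i$. Indeed, a chordless path of $\Gamma_{D'}$ with ends in $D$ lies in $C\setminus X$, and hence in $D$.

(O2) Delete from $C$ alone a branch of $\Gamma_C$ at some node $k$, where the branch does not contain $i$. Indeed, a path in $C$ with both ends outside that branch could enter it only by visiting $k$ twice.

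*Matching the branches.* Fix $k\in C'$. Let $W'$ be a branch of $\Gamma'_{C'}$ at $k$ that meets $C$ and does not contain $i$. A path in $\Gamma_C$ from $i$ to $W'$ contains $k$, so $k\in C$. The graphs $\Gamma$ and $\Gamma'$ agree on $W'$. A shortest path in $W'$ between two nodes of $C$ is chordless, so it lies in $C$. Thus $W'\cap C$ is connected, and its only outside neighbour in $\Gamma_C$ is $k$. It is therefore a branch of $\Gamma_C$ at $k$, and we match it with $W'$. If $k\in C\setminus\{i\}$, we also match the two branches that contain $i$.

Let $J_k$ be the set of all branches at $k$ in the two graphs, with matched branches identified. Every branch of $\Gamma_C$ at $i$ is matched, because it lies in a branch of $\Gamma'_{C'}$ at $i$.

*Coupling the moves.* A *joint move* is a pair $(k,R)$ with $k\in C'$ and $\emptyset\neq R\subseteq J_k$. It has weight $\lambda_{|J_k|,|R|}$. In each graph, $k$ cuts those of its branches that belong to $R$, possibly none. By (4), every move of either graph is induced with exactly its own weight.

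Let $g,g'$ be the credits of $i$ in a joint move, and let $D,D'$ be its new components. By (3), the weighted sums of $g+V(D)-V(C)$ and of $g'+V'(D')-V'(C')$ both vanish. Hence $V'(C')-V(C)$ is a weighted average of the numbers
$$(g'-g)+\bigl(V'(D')-V(D)\bigr).\tag{6}$$

If $R$ includes the branch containing $i$, then $(D,D')$ results from (O1) with $X=\{k\}$. Otherwise, apply (O1) with $X$ equal to the union of the branches of $\Gamma'_{C'}$ in $R$. Then apply (O2) to each unmatched branch of $\Gamma_C$ in $R$. This again produces $(D,D')$. In both cases the new pair is admissible and smaller, so $V'(D')\ge V(D)$.

If $k\ne i$, then $g=g'=0$. If $k=i$, then $g'$ is the surplus (1) of $D'$ and the branches $W'\in R$, and $g$ is the surplus of their intersections with $C$. Convexity gives $g'\ge g$. So every number in (6) is nonnegative. ∎

*Proof of Theorem 2.* For part 1, let $C$ and $C'$ be the components of $i$ before and after the addition. For part 2, take $\Gamma'=\Gamma$ and let $C'$ be the component containing $C$. ∎

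**Corollary 1.** *Every $\beta^\Lambda$ satisfies Block locality.*

*Proof.* Let $K$ be a connected union of blocks, and let $T\subseteq K$ with $|T|\ge2$. Both $\beta^\Lambda(u_T,\Gamma)$ and $\beta^\Lambda(u_T,\Gamma_K)$ are probability vectors. By Theorem 2, the first dominates the second on $K$, so they agree there. Linearity completes the proof. ∎

Part 2 is a network form of population monotonicity (Sprumont, 1990). It shows that, for convex games, a bridge between two components harms no node at all, as López *et al.* (2023) prove for $\pi$.

**Example 2.** Convexity cannot be weakened to superadditivity for any rule that agrees with $\pi$ on forests. On eight nodes, let $v(S)=1$ if $|S|\ge7$, and $v(S)=0$ otherwise. In the chain $1,\dots,7$, with node $8$ isolated, $\pi_2=1/6$. After adding $\{2,8\}$, the link game is $\sum_e u_{E\setminus\{e\}}-2u_E$, where $e$ runs over the three pendant edges. Thus
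$$\pi_2=\frac2{12}+\frac2{12}+\frac3{12}-\frac6{14}=\frac{13}{84}<\frac16 .$$

### 4.1 Properties of the Branch centrality

By Proposition 1, Branch centrality inherits every property of Position centrality on forests. It also has the two further properties that Position centrality violates in Example 1. Throughout this subsection, $v$ is given by a convex functionality $f$. For $s,t\ge1$ and $q=s+t$, convexity gives
$$f(q)-f(q-1)\le f(q)-f(s)-f(t)\le s\,\bigl(f(q)-f(q-1)\bigr).\tag{7}$$

**Proposition 2.** *For every node $i$ of a connected graph with $n\ge2$ nodes,*
$$\sum_{k=1}^{n-1}\frac{\gamma_k}{2k}\le\beta_i(v,\Gamma)\le\frac{f(n)}2 .$$
*The bounds are attained by the end of a chain and the hub of a star, respectively.*

*Proof.* Run the dismantling in continuous time, with each move occurring at rate $1$. Every remaining edge is removed at rate $2$. A fixed subtree with $k$ edges that contains $i$ therefore survives until time $t$ with probability at least $e^{-2kt}$. While its component has $q$ nodes, $i$ earns at rate at least $f(q)-f(q-1)=\sum_{k<q}\gamma_k$, by (7). Integrating over $t$ gives the lower bound. Both estimates are equalities at the end of a chain.

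For the upper bound, Theorem 2 allows us to assume that $i$ is adjacent to all other nodes. While its component has $q$ nodes, each of the other $q-1$ has one move, worth $f(q)-f(q-1)$. By (7), the moves of $i$ are together worth at most $(q-1)(f(q)-f(q-1))$. So $i$ earns no more than the other nodes together, and the total is $f(n)$. In a star, equality holds. ∎

Schoch and Brandes (2016) propose the next property as the common feature of centrality measures.

**Proposition 3.** *If every neighbour of $j$ other than $i$ is a neighbour of $i$, then $\beta_j(v,\Gamma)\le\beta_i(v,\Gamma)$.*

*Proof.* The claim is trivial if $j$ is isolated, so we may assume that $\Gamma$ is connected. We use induction on $n$. Renaming $j$ as $i$ turns $\Gamma_{N\setminus\{i\}}$ into $\Gamma_{N\setminus\{j\}}$ with some edges at $i$ removed. By Theorem 2,
$$\beta_j(v,\Gamma_{N\setminus\{i\}})\le\beta_i(v,\Gamma_{N\setminus\{j\}}).\tag{8}$$

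We compare the expressions (3) for $i$ and $j$. Node $j$ is not a cutvertex, so it has one move. By (7), that move is worth no more than any move of $i$. It remains to compare the payoffs after the first move. If $i$ and $j$ stay connected, induction applies. The other moves form at most two pairs.

The first pair consists of the move of $j$ and the move in which $i$ cuts the branch of $j$. In total these leave $j$ the left side of (8), and leave $i$ at least the right side.

The second pair occurs only if $j$ is a leaf attached to some $k\ne i$. Node $k$ may then cut $\{j\}$ or the branch $W$ containing $i$. Again $i$ is left at least the right side of (8). Node $j$ is left $\beta_j(v,\Gamma_{N\setminus W})$. This is at most the left side of (8), because $N\setminus W$ is connected and closed in $\Gamma_{N\setminus\{i\}}$. ∎

## 5 A characterisation of the branch values

A sequential rule may use a different distribution on every unlabelled graph. The two axioms reduce this freedom to the choice of one measure.

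**Theorem 3.** *A sequential rule, anonymous and defined on all finite graphs as in Section 3.1, satisfies Link monotonicity and Block locality if and only if it equals $\beta^\Lambda$ for some probability measure $\Lambda$ on $[0,1]$. The measure is unique.*

Sufficiency is given by Theorem 2 and Corollary 1. For necessity, fix a sequential rule $\psi$ that satisfies both axioms. From now on, "move" means a move of positive probability. We show first that nodes cut whole branches, then that all blocks are cut at the same rate, and finally that the rates are moments.

A move *breaks* a set $T$ if it leaves $T$ spread over several components. If $\Gamma$ is connected and $|T|\ge2$, then $\psi_k(u_T,\Gamma)$ is the probability that $k$ is the node that first breaks $T$. Let $x_k^\Gamma(T)$ be the probability that the very first move is made by $k$ and breaks $T$. Equation (3) gives the following fact.

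(F) *If $\psi(u_T,\cdot)$ is unchanged by every first move that does not break $T$, then $x^\Gamma(T)$ is a nonnegative multiple of $\psi(u_T,\Gamma)$.*

**Lemma 2.** *Let $\Gamma$ be connected.*

(a) *Every move cuts a set of whole branches.*

(b) *For each block $B$, the probability that the first move is made by $k$ and removes its edges in $B$ is the same for all $k\in B$. We denote it by $r_\Gamma(B)$.*

(c) *If $a\neq b$ are not adjacent, some third node has a positive payoff in $u_{\{a,b\}}$.*

*Proof.* Let $\{a,b\}$ be an edge of any graph. Deleting the other edges at $a$ turns it into a block. Node $a$ then gets $1/2$ in $u_{\{a,b\}}$, by Block locality and anonymity. By Link monotonicity, it got at least $1/2$ before, and the same holds for $b$. Therefore
$$\psi_a(u_{\{a,b\}},\Gamma)=\psi_b(u_{\{a,b\}},\Gamma)=\tfrac12\quad\text{for every edge }\{a,b\},\tag{9}$$
and all other nodes get $0$. We now prove the three statements together by induction on $|E|$.

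(a) Suppose that a move of $k$ removes $\{k,a\}$ but keeps another edge to the branch of $a$. Afterwards $k$ and $a$ are connected and not adjacent. By (c) for the smaller graph, a third node has a positive payoff in $u_{\{k,a\}}$ there, and hence in $\Gamma$. This contradicts (9).

(b) By (a), a move separates the ends of an edge exactly when it removes that edge. By (9) and (F), both ends are equally likely to remove it in the first move. The claim follows because $B$ is connected.

(c) Some block $B$ has $r_\Gamma(B)>0$. It contains a node $z\notin\{a,b\}$, since $a$ and $b$ are not adjacent. By (b), $z$ has a move. Either this move breaks $\{a,b\}$, or induction applies to what remains. ∎

**Lemma 3.** *Let $\Gamma$ be connected, with $n\ge2$.*

(a) *If $c$ is not a cutvertex, then $\psi_c(u_N,\Gamma)\le1/n$.*

(b) *All the numbers $r_\Gamma(B)$ are positive.*

(c) *For each connected union of blocks $K$, there is $\theta>0$ such that $x^\Gamma_k(K)=\theta\,x^{\Gamma_K}_k(K)$ for all $k\in K$, and $r_\Gamma(B)=\theta\,r_{\Gamma_K}(B)$ for all blocks $B$ in $K$.*

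*Proof.* Joining $c$ to all other nodes produces a single block. In that graph every node gets $1/n$, by Lemma 2. Link monotonicity gives (a).

After a move that does not break $K$, this set is still a connected union of blocks. Block locality and (F) therefore give the first identity in (c), with some $\theta\ge0$.

Suppose that $K$ consists of two blocks $B,B'$ with a common node. If $r_{\Gamma_K}(B')=0$, each node of $B$ gets $1/|B|>1/|K|$ in $(u_K,\Gamma_K)$, contrary to (a). So both numbers $r_{\Gamma_K}(B)$ and $r_{\Gamma_K}(B')$ are positive. Evaluating the first identity at nodes other than the common one gives
$$\bigl(r_\Gamma(B),r_\Gamma(B')\bigr)=\theta\,\bigl(r_{\Gamma_K}(B),r_{\Gamma_K}(B')\bigr).$$
Positivity thus spreads from each block to its neighbours, which proves (b). Moreover, the ratio for two adjacent blocks depends only on their union.

For a general $K$, it follows that $r_\Gamma(B)/r_{\Gamma_K}(B)$ is the same for all blocks in $K$. Evaluating the first identity at a node that is not a cutvertex of $\Gamma_K$ shows that this ratio is $\theta$. ∎

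We may multiply each $p_\Gamma$ by a positive constant and speak of *rates*. Given a block $B$ and $i\in B$, attach a pendant edge $e$ at $i$ and put $\rho_i(B)=r(B)/r(e)$. By Lemma 3, this ratio is the same in every graph in which $B$ and $e$ are blocks. Adding such an edge also shows that two blocks $B,B'$ meeting at $i$ always have rates in the ratio $\rho_i(B):\rho_i(B')$.

Write $\rho_m$ for $\rho_i(B)$ when $B$ is complete with $m$ nodes. By anonymity, $\rho_2=1$.

**Lemma 4.** *If $B$ is a block with $m$ nodes and $i\in B$, then $1\le\rho_i(B)\le\rho_m\le\rho_{m+1}\le2$.*

*Proof.* Let $H$ be a connected graph containing $i$. Form $H^L$ by attaching a chain of $L$ new edges at $i$. These edges have equal rates, which we scale to $1$. By Lemma 3, the total rate $t_c(H)$ of the moves of a node $c$ of $H$ does not depend on $L\ge1$. The inner nodes of the chain all have the same total rate $\omega\in[1,2]$, which does not depend on $H$ or $L$. Hence, for the unanimity game $u$ of all the nodes of $H^L$,
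$$\lim_{L\to\infty}L\,\psi_c(u,H^L)=t_c(H)/\omega .$$

By Link monotonicity, $t_c(H)$ does not decrease when an edge at $c$ is added within $H$. Suppose that $c\ne i$ is not a cutvertex of $H$ and that its block $B$ contains $i$. Then $t_c(H)=\rho_i(B)$, and Lemma 3(a) gives $\rho_i(B)\le\omega\le2$. The other inequalities follow from three choices.

- Take $H=B$ and a neighbour $c$ of $i$, and delete all edges at $c$ except $\{c,i\}$. The graph stays connected, so $\rho_i(B)\ge\rho_2=1$.
- Add the missing edges of $B$ one at a time. Each has an end $c\ne i$, so $\rho_i(B)\le\rho_m$.
- Let $H$ be a complete graph on $m$ nodes with a leaf $z$ attached at $i$. Adding $\{c,z\}$, with $c\ne i$, produces a block $B'$ on $m+1$ nodes. So $\rho_m\le\rho_i(B')\le\rho_{m+1}$. ∎

The next lemma is the central step, and its proof is in the Appendix. If large cliques were cut faster than bridges, a node would need to move faster by a fixed factor for each clique that it joined. Its rate would grow exponentially with the number of cliques, whereas it can grow at most linearly.

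**Lemma 5.** *We have $\rho_m=1$ for all $m$. Consequently, all blocks of a connected graph have the same rate.*

*Proof of Theorem 3.* Scale the common rate of the blocks to $1$. Let $a_1,\dots,a_d$ be neighbours of a node $k$ that lie in distinct branches, and let $T=\{k,a_1,\dots,a_d\}$. This configuration persists until one of the edges $\{k,a_j\}$ is removed, which breaks $T$. At every step, each $a_j$ breaks $T$ at rate $1$. So in $u_T$ all the $a_j$ have the same payoff $y>0$, and $k$ gets $1-dy$. Let $y_d$ be the value of $y$ when the graph is the star on $T$.

Delete the edges at $a_1$ other than $\{k,a_1\}$, then do the same for $a_2$, and so on. By Link monotonicity, the common payoff never increases. At the end, $T$ is a connected union of blocks, so $y\ge y_d$.

Alternatively, delete the edges at $k$ other than the $\{k,a_j\}$. Again $T$ becomes a connected union of blocks, so $1-dy\ge1-dy_d$. Hence $y=y_d$ in every such configuration.

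By (F), the rate at which a node cuts at least one of $d$ given branches is therefore
$$\omega_d:=(1-dy_d)/y_d$$
in every graph. Put $\omega_0=0$ and $\nu_s=\omega_{s+1}-\omega_s$. Then $\nu_s$ is the rate of cutting one given branch and none of $s$ given others, and $\nu_0=1$. By inclusion–exclusion, a node with $d$ branches cuts exactly a given set of $s$ of them at rate
$$\sum_{t=0}^{s-1}(-1)^t\binom{s-1}{t}\nu_{d-s+t}.\tag{10}$$

These numbers are nonnegative for all $1\le s\le d$, since stars of every size occur. In other words, the sequence $(\nu_s)$ is completely monotone. Hausdorff's theorem says that a completely monotone sequence with first term $1$ is the moment sequence of a unique probability measure on $[0,1]$ (Feller, 1971, Section VII.3). Reflecting that measure, we obtain $\Lambda$ with $\nu_s=\int(1-x)^s\,\Lambda(dx)$. Then (10) equals $\lambda_{d,s}$, so $\psi=\beta^\Lambda$.

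Finally, $\beta^\Lambda$ gives each leaf of a star with $d$ leaves the payoff $1/(d+\omega_d)$ in $u_N$. By (5), the rule determines all the moments of $\Lambda$, and hence $\Lambda$ itself. ∎

**Corollary 2.** *Among the sequential rules that satisfy Link monotonicity and Block locality, the branch value is the only one that agrees with the position value on forests, or even on the three-node chain. The Myerson value is the only fair one.*

*Proof.* On that chain, $\beta^\Lambda$ divides $u_N$ in the proportions $1:\omega_2:1$, where $\omega_2=2-\int x\,\Lambda(dx)$. Agreement with $\pi$ requires $\omega_2=2$, that is, $\Lambda=\delta_0$. Removing either edge makes all payoffs zero. Fairness therefore requires $\omega_2=1$, that is, $\Lambda=\delta_1$. Proposition 1 gives the converses. ∎

## 6 Some conclusions

For convex games, the failure of link monotonicity in the position value comes from its treatment of cycles. Its values on forests can all be kept if each node withdraws together the links that lead to the same branch. The resulting centrality allows unequal gains, never penalises a new link, preserves neighbourhood inclusion and has the expected extremal nodes.

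Among block local sequential rules, cutting whole branches at a common rate is also necessary for link monotonicity. The only remaining choice is how strongly a node correlates its decisions across branches, and $\Lambda$ describes that choice.

The characterisation uses arbitrarily large networks, and it concerns sequential rules only. For instance, $(\mu+\beta)/2$ satisfies both axioms, but its payoffs on chains of three and four nodes show that it is not a $\Lambda$-branch value. We leave open the description of all linear, anonymous and component efficient rules that satisfy the two axioms.

## Appendix

**Proof of Theorem 1.** Let $a$ be the old neighbour of $i$, and $b$ the new one. Give the edges of the clique independent uniform arrival times in $[0,1]$. At time $p$, let $\xi$ and $\eta$ be the sizes of the components of $a$ and $b$ in the clique. Let $Z$ be the event that these components are different. Put $h(s,t)=f(s+t)-f(s)-f(t)$.

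The Shapley value of a player is the integral over $p\in[0,1]$ of its expected marginal contribution when every other player is present independently with probability $p$ (Owen, 1972). Before the addition, the edge at $i$ thus has value $\int_0^1\mathbb E\,h(\xi,1)\,dp$. Afterwards, each of the two edges at $i$ has value
$$\int_0^1\Bigl((1-p)\,\mathbb E\,h(\xi,1)+p\,\mathbb E\bigl[h(\xi,\eta+1)\mathbf 1_Z\bigr]\Bigr)dp .$$
The change $\Delta$ in $\pi_i$ therefore satisfies
$$2\Delta=\int_0^1(1-2p)\,\mathbb E\,h(\xi,1)\,dp+2\int_0^1p\,\mathbb E\bigl[h(\xi,\eta+1)\mathbf 1_Z\bigr]dp.\tag{11}$$

Let $\tau_k$ be the first time at which $\xi\ge k$. Then $\tau_1=0$ and $\mathbb E\tau_2=1/m$, and $\tau_m$ is the time at which the clique becomes connected. For large $m$ and $p=10(\log m)/m$, a union bound over cuts gives
$$\mathbb P(\tau_m>p)\le\sum_{1\le s\le m/2}m^se^{-psm/2}\le2m^{-4}.$$
Hence $\mathbb E\tau_m^2=o(1/m)$ and $\varepsilon_m:=2(\mathbb E\tau_m^3)^{1/2}=o(1/m)$.

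Since $h(\xi,1)=\sum_{k\le\xi}\gamma_k$, the first term of (11) equals
$$-\sum_{k=2}^m\gamma_k\,\mathbb E[\tau_k(1-\tau_k)]\le-\Bigl(\frac1m-\mathbb E\tau_m^2\Bigr)\sum_{k=2}^m\gamma_k .$$

For the second term, note that $(s+t-k)_+-(s-k)_+-(t-k)_+\le\min(s,t)$, and that $\xi+\eta\le m$ on $Z$. By (2), on $Z$ we have
$$h(\xi,\eta+1)\le\min(\xi,\eta+1)\sum_{k=1}^m\gamma_k\le\sqrt{2\xi\eta}\,\sum_{k=1}^m\gamma_k .$$
The two components merge at rate $\xi\eta/(1-p)$, and they merge exactly once. Thus $\int_0^1\mathbb E[\xi\eta\mathbf 1_Z]\,dp\le1$. Also $\int_0^1p^2\,\mathbb P(Z)\,dp\le\mathbb E\tau_m^3/3$, because $Z$ implies $p<\tau_m$. By the Cauchy–Schwarz inequality, the second term of (11) is at most $\varepsilon_m\sum_{k=1}^m\gamma_k$. Altogether,
$$2\Delta\le\gamma_1\varepsilon_m-\Bigl(\frac1m-\mathbb E\tau_m^2-\varepsilon_m\Bigr)\sum_{k=2}^m\gamma_k .$$
By hypothesis, $\gamma_k>0$ for some $k\ge2$. The right side is therefore negative for all large $m$. ∎

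**Proof of Lemma 5.** By Lemma 4, it suffices to rule out that $\alpha:=\rho_M>1$ for some $M$.

Let $Q_1,Q_2,\dots$ be disjoint sets of $m$ nodes, none containing $i$. Let $\Gamma^d$ be the union of the complete graphs on $Q_j\cup\{i\}$ for $j\le d$. Below, $o(1)$ refers to $m\to\infty$ with $d$ fixed.

Run the dismantling in continuous time, scaled so that a complete block with $s$ nodes that contains $i$ has rate $\rho_s$. Until $i$ moves, each of the $q$ remaining nodes of $Q_j$ leaves at rate $\rho_{q+1}\in[1,2]$. Continue this departure process for ever, ignoring the moves of $i$.

Given the departures, the time $\sigma_d$ of the first move of $i$ has a hazard rate between $1$ and $2d$. By convention, we set this rate to $1$ once every other node has left. Let $P_d$ be the probability that a given node other than $i$ leaves before $\sigma_d$. Then
$$\frac1{2d+1}\le P_d\le1.\tag{12}$$

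*Step 1: a lower bound for $P_d$.* Let $F(t)$ be the fraction of $Q_1$ that has left by time $t$. By anonymity, $P_d=\mathbb EF(\sigma_d)$. By Lemma 4, each node of $Q_1$ leaves at rate at least $\alpha$ as long as at least $M$ of them remain. We can therefore couple the departures with $m$ independent exponential variables of rate $\alpha$ so that $F\ge\widehat F-M/m$, where $\widehat F$ is their empirical distribution function. By the Glivenko–Cantelli theorem,
$$P_d\ge\mathbb E[1-e^{-\alpha\sigma_d}]-o(1).$$

Since the hazard rate is at least $1$, we have $\mathbb P(\sigma_d>t)=e^{-t}G(t)$ with $G$ nonincreasing. For every $z>0$,
$$\mathbb E[1-e^{-z\sigma_d}]=\frac z{z+1}\int_0^\infty e^{-t}\,G\Bigl(\frac t{z+1}\Bigr)dt ,$$
and the integral is nondecreasing in $z$. Comparing $z=\alpha$ with $z=1$ gives
$$P_d\ge\frac{2\alpha}{\alpha+1}\,\mathbb E[1-e^{-\sigma_d}]-o(1).\tag{13}$$

*Step 2: an upper bound for $P_{d+1}$.* In $\Gamma^{d+1}$, fix $c\in Q_{d+1}$. Let $v_0(S)=1$ if $S$ contains $i$ and $c$ and meets each of $Q_1,\dots,Q_d$, and let $v_0(S)=0$ otherwise. The mixed second differences of $v_0$ are nonnegative, except for pairs inside one $Q_j$ with $j\le d$, where they are at least $-1$. Hence
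$$v=v_0+\sum_{j=1}^d\ \sum_{T\subseteq Q_j,\ |T|=2}u_T$$
is convex. By (9), node $i$ gets nothing from the added terms in any of the graphs considered here. In $v_0$, it gets nothing if $c$ leaves before $i$ moves. Thus
$$1-\psi_i(v,\Gamma^{d+1})\ge P_{d+1}.$$

Now delete the edges from $i$ to $Q_{d+1}\setminus\{c\}$. By Link monotonicity and Block locality, $\psi_i(v,\Gamma^{d+1})\ge\psi_i(v,H)$, where $H$ is $\Gamma^d$ with the pendant edge $\{i,c\}$. In $H$, the first move of $i$ earns $1$ unless $c$ has already left or some $Q_j$ is already empty. We bound these two probabilities.

- Node $c$ leaves at rate $1$. By Lemma 3(c), while $c$ is present, $i$ moves at least at the hazard rate of $\sigma_d$. So $c$ leaves before $i$ moves with probability at most $\mathbb E[1-e^{-\sigma_d}]$.
- Node $i$ cuts what remains of $Q_j$ at the same rate at which any one of its members leaves. So $Q_j$ empties before $i$ moves with probability at most $\prod_{q=1}^m q/(q+1)=1/(m+1)$.

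It follows that
$$P_{d+1}\le\mathbb E[1-e^{-\sigma_d}]+\frac d{m+1}.\tag{14}$$

*Step 3: conclusion.* By (13) and (14), $P_{d+1}\le\frac{\alpha+1}{2\alpha}P_d+o(1)$. Iterate this inequality, let $m\to\infty$ and use (12). We obtain
$$\frac1{2d+1}\le\Bigl(\frac{\alpha+1}{2\alpha}\Bigr)^{d-1}\quad\text{for every }d\ge1 .$$
Since $\alpha>1$, this is false for large $d$. ∎
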